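# SECOND-ORDER MINIMAX ESTIMATION OF COMPLIER DISTRIBUTIONS WITH WEAK INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an instrumental variable model, the plug-in estimate of a complier distribution function is usually not monotone. Correcting it helps in simulations with weak instruments. We determine the largest improvement that any estimator can guarantee. The outcome distribution is continuous but otherwise arbitrary, and the loss is squared error averaged over the untreated outcomes. The sample size tends to infinity with the instrument strength $\mu$ bounded, and then $\mu$ tends to infinity. The largest uniform reduction in risk is $(\kappa+o(1))(\log\mu)^3/\mu^2$. Here $\kappa$ is a universal constant, defined through Dirichlet eigenvalues of simplices, and $2/(27\pi^2)\le\kappa\le2/\pi^2$. Near a complier distribution with positive continuous density $f_0$ on the quantile scale, the reduction is multiplied by $\int f_0^{-2}$. Proper, rank-based estimators that know neither $\mu$ nor $f_0$ come arbitrarily close to both bounds. Isotonic regression, rearrangement and maximum binomial likelihood guarantee only a vanishing fraction of the optimal uniform reduction.

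*Keywords and phrases:* Causal inference, Dirichlet eigenvalue, shape constraint, small ball probability, weak instrument.

## 1. Introduction

When subjects need not follow their assigned treatment, a randomized instrumental variable (IV) identifies the outcome distributions of the compliers. Each is proportional to a difference of two observable measures, so that difference must be nonnegative. Its sample version, the plug-in estimator of Abadie (2002), typically is not. Imbens and Rubin (1997) drew attention to this restriction and to its possible use in estimation.

Lee, Bhattacharya, Qin and Small, hereafter LBQS, impose the restriction through their maximum binomial likelihood (MBL) estimator. For a fixed strong instrument they prove that it agrees with the plug-in estimator to first order. In their simulations with a weak instrument it is much more accurate. These findings raise two questions. How much accuracy can the restriction supply, if nothing else is assumed? Does making the estimate monotone collect all of it?

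We answer both under the weak instrument asymptotics of Staiger and Stock (1997). If $\mu$ measures the strength of the instrument, the plug-in risk is of order $1/\mu$. For a normal mean in a fixed bounded domain, the minimax improvement is of the order of the squared risk, and its coefficient is a Dirichlet eigenvalue (Levit, 1980; Berkhin and Levit, 1980; Bickel, 1981). This suggests an improvement of order $\mu^{-2}$. With continuous outcomes it is larger by a factor of order $(\log\mu)^3$.

The closest infinite-dimensional result known to us is the second-order minimax theory for distribution functions of Golubev and Levit (1996), in which the improvement comes from assumed smoothness. Monotone corrections are studied by Chernozhukov, Fernández-Val and Galichon (2009) and, for mixtures, by Patra and Sen (2016). Andrews and Armstrong (2017) and Chetverikov and Wilhelm (2017) exploit other sign and shape restrictions in IV models. The cubic logarithm has a counterpart in the small ball theorem of Talagrand (1994), discussed in Remark 3.1.

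**1.1. Summary of results.** All limits are taken first in the sample size and then in $\mu$, for the loss defined in Section 2.2.

1. The largest reduction of the plug-in risk that holds uniformly over continuous outcome distributions is $(\kappa+o(1))(\log\mu)^3/\mu^2$ (Theorem 3.2). The constant has a variational formula and lies between $2/(27\pi^2)$ and $2/\pi^2$ (Theorem 3.1).
2. Locally, the reduction is multiplied by $\int f_0^{-2}$, where $f_0$ is the complier density on the quantile scale of the untreated outcomes, assumed positive and continuous (Theorem 3.3). Thus the restriction is least valuable when compliers resemble the other untreated subjects.
3. One family of proper, rank-based estimators approaches all these bounds. A closed-form version achieves, in the limit, at least $1/27$ of the optimum (Section 4).
4. The uniform reductions of the isotonic, rearranged and MBL estimators are of smaller order than the optimum (Corollary 3.4).

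**1.2. Organization.** Section 2 describes the model and its weak instrument limit. Section 3 gives the estimator and the main results, and Section 4 the closed-form version. Section 5 summarizes. Proofs are in the appendices.

## 2. Framework and review

**2.1. Notation and assumptions.** We observe $n$ independent copies of $(Z,D,Y)$, consisting of a binary instrument, a binary treatment and a real outcome. Put $p=\mathbb P(Z=1)$ and $q=\mathbb P(D=0)$, and let $\phi$ be the proportion of compliers. Let $H$ be the distribution function of $Y$ given $D=0$. The target is the distribution function $F$ of the compliers' outcome without treatment. The treated case follows by exchanging labels.

**Assumption 1.** The conditions of Angrist, Imbens and Rubin (1996) hold: stable unit treatment values, random assignment, exclusion, no defiers and $\phi>0$. Moreover $H$ is continuous, $\rho\le p\le1-\rho$ and $q\ge\rho$, for a fixed $\rho\in(0,1/2)$.

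These conditions give

$$\mathbb E[(p-Z)(1-D)\mathbf 1\{Y\le y\}]=p(1-p)\phi F(y).\tag{2.1}$$

We measure the strength of the instrument by

$$\mu=np(1-p)\phi^2/q .$$

For fixed $q<1$ this is asymptotically $1-q$ times the usual first-stage concentration parameter. Let $\mathcal P_n(m,M)$ be the set of laws satisfying Assumption 1 with $m\le\mu\le M$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$.

**2.2. Review of the plug-in estimator.** Let $Y_{(1)}<\dots<Y_{(N)}$ be the untreated outcomes, and $Z_{(1)},\dots,Z_{(N)}$ the corresponding instruments. With $\bar Z$ the mean of all $n$ instruments, put

$$X_n(t)=\frac1{\sqrt{N\bar Z(1-\bar Z)}}\sum_{b\le\lceil Nt\rceil}(\bar Z-Z_{(b)}),\qquad 0\le t\le1 .$$

The plug-in estimate of $F(Y_{(b)})$ is $X_n(b/N)/X_n(1)$. To give it a finite risk, we truncate it to $[-1,2]$ and call the result $\breve F$. Estimators and losses are set to zero when undefined, an event whose probability tends to zero.

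Like LBQS in their equation (3.9), we average squared errors over observed outcomes. The risk and the *normalized gain* of an estimator $\hat F$ are

$$R_n(\hat F,P)=\mathbb E_P\frac1N\sum_{b=1}^N\{\hat F(Y_{(b)})-F(Y_{(b)})\}^2,$$

$$\Gamma_n(\hat F,P)=\frac{\mu^2}{(\log\mu)^3}\{R_n(\breve F,P)-R_n(\hat F,P)\}.$$

**2.3. The weak instrument limit.** Lemma B.1 shows that, for bounded $\mu$, the process $X_n$ behaves like

$$X(t)=cF(t)+B(t)+t\zeta,\qquad c=\sqrt\mu .\tag{2.2}$$

Here $B$ is a Brownian bridge and $\zeta\sim N(0,1-q)$ is independent of $B$. In (2.2), $F$ is written on the rank scale, so it is nondecreasing with $F(0)=0$ and $F(1)=1$. The error of the untruncated plug-in estimator is $W/X(1)$, where

$$W(t)=B(t)-\{F(t)-t\}\zeta .\tag{2.3}$$

Expanding the denominator, and using that odd Gaussian moments vanish, shows that $\breve F$ has limiting risk

$$\mu^{-1}\Big\{\tfrac16+(1-q)\int_0^1(F(t)-t)^2dt\Big\}+O(\mu^{-2}).\tag{2.4}$$

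## 3. The eigenfunction method

**3.1. A variational constant.** For $K\ge2$, identify vectors in $\mathbb R^K$ with step functions on $K$ equal cells of $[0,1]$. Let

$$E_K=\Big\{x\in\mathbb R^K:\sum_kx_k=0\Big\},\qquad\Delta_K=\{x\in E_K:\min_kx_k>-1\}.$$

Thus $x\in\Delta_K$ means that $1+x$ is a positive histogram density. Let $h_t=h_t^K\in E_K$ be the vector of cell averages of $s\mapsto\mathbf 1\{s\le t\}-t$, and write $\partial_h$ for the derivative in direction $h$. Define

$$\mathcal I(u)=4\int_0^1\!\!\int_{E_K}(\partial_{h_t}u)^2\,dx\,dt,\qquad
\Lambda(K)=\inf\Big\{\mathcal I(u):u\in C_c^\infty(\Delta_K),\ \int u^2=1\Big\},$$

and

$$\kappa=\inf_{K\ge2}\frac{\Lambda(K)}{(\log K)^3}.\tag{3.1}$$

The quantity $\mathcal I(u)$ is the Fisher information of the density $u^2$ for a shift along $h_t$, averaged over $t$.

A *field* is a function $G(x)(t)$ on $\Delta_K\times[0,1]$ that is continuous together with its gradient in $x$. Put

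$$\operatorname{div}G(x)=\int_0^1\partial_{h_t}G(x)(t)\,dt,\qquad\mathcal DG=-2\operatorname{div}G-\|G\|^2 .$$

In the Gaussian model, $\mathcal DG$ is the unbiased estimate of Stein (1981) for the risk saved by adding $G$ to the observed process.

The vectors $h_t$ span $E_K$, so the operator $\int_0^1\partial_{h_t}^2dt$ is elliptic. It therefore has a smooth, strictly positive principal Dirichlet eigenfunction $u_K$ on $\Delta_K$ (Gilbarg and Trudinger, 2001, Chapter 8), which satisfies $-4\int_0^1\partial_{h_t}^2u_K\,dt=\Lambda(K)u_K$. Direct differentiation shows that

$$G_K(x)(t)=2\partial_{h_t}\log u_K(x)\quad\text{satisfies}\quad\mathcal DG_K=\Lambda(K).\tag{3.2}$$

**3.2. The estimator.** We apply $G_K$ to a fine histogram of the plug-in estimate, at a scale chosen from the data. Fix $\eta\in(0,1/20)$. For integers $\ell\ge0$ put $a_\ell=e^{\eta\ell}$ and $K_\ell=\max(2,\lceil a_\ell^{2-\eta}\rceil)$. For a function $X$ with $X(0)=0$, let $x_\ell\in E_{K_\ell}$ be its centered histogram, with coordinates

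$$K_\ell\{X(k/K_\ell)-X((k-1)/K_\ell)\}-X(1).$$

Let $\omega(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$, so that $\sum_{\ell\in\mathbb Z}\omega(y-\ell)^2=1$. Let $\chi$ equal one on $[-e^{-\eta},\infty)$, vanish on $(-\infty,-e^{-\eta/2}]$, and be linear in between. Given a scale $S>0$, define

$$w_\ell=\omega(\eta^{-1}\log S+4-\ell)\,\chi(\min_kx_{\ell,k}/a_\ell),$$

$$\mathcal G(X,S)=\frac1{1+2\eta}\sum_{\ell\ge0}\frac{w_\ell^2}{a_\ell}\,G_{K_\ell}(x_\ell/a_\ell).\tag{3.3}$$

Terms with $w_\ell=0$ are omitted, so at most two remain. Set $w_\ell=0$ when $S\le0$.

To adapt to the shape of $F$, use $J=\lceil1/\eta\rceil$ blocks. For $1\le j\le J$ put

$$X^j(t)=\sqrt J\Big\{X\Big(\frac{j-1+t}J\Big)-X\Big(\frac{j-1}J\Big)\Big\},\qquad S_j=X^j(1)+\frac{\eta X(1)}{\sqrt J},$$

$$\mathcal C(X)\Big(\frac{j-1+t}J\Big)=\frac{\mathcal G(X^j,S_j)(t)}{\sqrt J},\qquad 0<t\le1 .$$

**Definition 3.1.** Project $\{X_n+\mathcal C(X_n)\}/X_n(1)$ in $L^2[0,1]$ onto the nondecreasing $[0,1]$-valued functions that are constant on each interval $((b-1)/N,b/N]$. The value on the $b$th interval is $\hat F_\eta(Y_{(b)})$.

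Right-continuous interpolation, with any remaining mass placed beyond $Y_{(N)}$, makes $\hat F_\eta$ a distribution function. Its values at the data depend on the outcomes only through their ranks.

**3.3. Theoretical results.**

**Theorem 3.1.** $\ \dfrac2{27\pi^2}\le\kappa\le\dfrac2{\pi^2}$.

**Theorem 3.2.** *For every $\varepsilon>0$ there are $\eta$ and $m_0$ such that the following hold for all $m\ge m_0$.*

*(a) For every finite $M\ge m$,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n(m,M)}\Gamma_n(\hat F_\eta,P)\ge\kappa-\varepsilon .$$

*(b) With the supremum taken over all estimators, proper or not,*
$$\limsup_{n\to\infty}\ \sup_{\hat F}\ \inf_{P\in\mathcal P_n(m,2m)}\Gamma_n(\hat F,P)\le\kappa+\varepsilon .$$

By (2.4), when $F=H$ a gain of this size corresponds to raising $\mu$ by about $6\kappa(\log\mu)^3$.

For the local version, let $\mathcal P_n(m;F_0,\delta)$ consist of the laws in $\mathcal P_n(m,2m)$ with $\sup_y|F(y)-F_0(H(y))|\le\delta$. No smoothness is imposed on members of this neighborhood.

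**Theorem 3.3.** *Let $F_0$ be a distribution function on $[0,1]$ with a positive continuous density $f_0$.*

*(a) The estimators $\hat F_\eta$ satisfy*
$$\liminf_{\eta\to0}\liminf_{\delta\to0}\liminf_{m\to\infty}\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n(m;F_0,\delta)}\Gamma_n(\hat F_\eta,P)\ge\kappa\int_0^1f_0^{-2}.$$

*(b) For every $\delta>0$,*
$$\limsup_{m\to\infty}\limsup_{n\to\infty}\ \sup_{\hat F}\ \inf_{P\in\mathcal P_n(m;F_0,\delta)}\Gamma_n(\hat F,P)\le\kappa\int_0^1f_0^{-2}.$$

The existing corrections change the plug-in estimate too little to achieve the optimal order.

**Corollary 3.4.** *Let $\hat F$ be the isotonic regression or the increasing rearrangement of the plug-in values, clipped to $[0,1]$. Alternatively, let it be the MBL estimator with a fixed trimming fraction, completed by $\breve F$ at the trimmed outcomes. Then there is a constant $C$ such that, for all large $m$,*
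$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n(m,2m)}\Gamma_n(\hat F,P)\le C(\log m)^{-1/2}.$$

The exponent three can be understood as follows. The data resolve about $L=\log\mu$ spatial scales. A difficult prior perturbs the density at every scale, and the perturbations must add up to something greater than $-1$. Each then has amplitude about $1/L$ and Fisher information about $L^2$, for a total of $L^3$. The main work is to show that no prior, however dependent across scales, has information of smaller order. This is done in Proposition 4.1.

**Remark 3.1.** The number $\Lambda(K)/8$ is the exponential rate at which the centered cell averages of a Brownian sheet, run in its other coordinate, leave $\Delta_K$. Theorem 3.1 is thus a one-sided relative of the result of Talagrand (1994) that the sheet stays in $[-\epsilon,\epsilon]$ on the unit square with log probability of order $-\epsilon^{-2}\log^3(1/\epsilon)$. We do not use that result.

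## 4. Computation of an explicit correction

We have no formula for $u_K$. The following field is a substitute. For $x\in\Delta_K$, $\gamma>0$ and $a$ in the complex unit disc, put

$$k_a(t)=\frac{1-|a|^2}{|1-\bar ae^{2\pi it}|^2},\qquad b_a(t)=\frac{e^{2\pi it}-a}{1-\bar ae^{2\pi it}},\qquad
z(a)=\frac{\int_0^1b_ak_ae^{-\gamma(1+x)}dt}{\int_0^1k_ae^{-\gamma(1+x)}dt}.$$

The point $a$ selects a location and a scale. The vector $z(a)$ points toward the low values of the density, as seen from $a$. Similar averages of $b_a$ define the conformal barycenter of Douady and Earle (1986).

With $dA$ denoting area, let

$$d\sigma=\frac{dA}{\pi(1-|a|^2)},\qquad\Omega=\{|a|^2\le1-1/K\},\qquad
V(x)(t)=\operatorname{Re}\int_\Omega\overline{z(a)}\,b_a'(t)\,d\sigma(a).$$

**Proposition 4.1.** *Suppose that $L'=\log K-8\pi>0$, and take $\gamma=L'/3$. The field $G_K^*=-L'V/(3\pi^2)$ satisfies*
$$\mathcal DG_K^*(x)\ge\frac{2L'^3}{27\pi^2}\qquad\text{for every }x\in\Delta_K .$$

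Set $G_K^*=0$ when $L'\le0$. Appendix C uses only a lower bound on $\mathcal DG_K$. Hence, if $G_K^*$ replaces $G_K$ in (3.3), parts (a) of Theorems 3.2 and 3.3 hold with $2/(27\pi^2)\ge\kappa/27$ in place of $\kappa$.

## 5. Summary

Under weak instrument asymptotics, the nonnegativity of the complier distribution permits a uniform risk reduction of $(\kappa+o(1))(\log\mu)^3/\mu^2$, and no more. The usual monotone corrections guarantee a vanishing share of it. A correction that responds to low values of the estimated density at all scales achieves the right order.

These are second-order statements for one loss, with $n\to\infty$ before $\mu\to\infty$. They do not cover a fixed strong instrument, and they do not show that $\hat F_\eta$ is preferable at moderate $\mu$. Formula (3.1) determines $\kappa$, but we have located its numerical value only within a factor of 27.

## APPENDIX A: PROOFS OF PROPOSITION 4.1 AND THEOREM 3.1

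Write $L=\log K$.

### A.1. Combining scales

**Lemma A.1.** $\Lambda(K^r)\le r^3\Lambda(K)$ *for every integer $r\ge1$.*

*Proof.* Let $y$ have an admissible density $u_1^2$ on $\Delta_{K_1}$. Independently, let $y^1,\dots,y^{K_1}$ be independent with an admissible density $u_2^2$ on $\Delta_{K_2}$. For $0<\theta<1$, the vector with coordinates $\theta y_j+(1-\theta)y^j_k$, in lexicographic order, has an admissible density on $\Delta_{K_1K_2}$.

If $t=(j-1+s)/K_1$ with $0<s<1$, then $h_t^{K_1K_2}$ is $h_t^{K_1}$ plus a copy of $h_s^{K_2}$ in cell $j$. Fisher information adds over independent components. Averaging over $t$ and taking infima gives

$$\Lambda(K_1K_2)\le\theta^{-2}\Lambda(K_1)+(1-\theta)^{-2}\Lambda(K_2).$$

The result follows by induction, with $K_1=K$, $K_2=K^{r-1}$ and $\theta=1/r$. □

### A.2. Proof of Proposition 4.1

*An energy bound.* Let $U(a)=\log\int_0^1k_ae^{-\gamma(1+x)}dt$. Since $k_a$ is the Poisson kernel, $e^U$ is harmonic, and so the Laplacian of $U$ is $-|\nabla U|^2$. Also $\partial_{\bar a}\log k_a=b_a/(1-|a|^2)$, which gives

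$$|\nabla U|^2=\frac{4|z(a)|^2}{(1-|a|^2)^2}.$$

The function $U$ is bounded. Its radial limits equal $-\gamma(1+x)$ almost everywhere, and they average to $-\gamma$. Apply Green's formula on discs whose radii increase to one:

$$U(0)+\gamma=\frac1{2\pi}\int_{|a|<1}\log\frac1{|a|}\,|\nabla U|^2\,dA .$$

Positivity of $1+x$ implies $U(0)\le0$. Since $\log(1/|a|)\ge(1-|a|^2)/2$, we obtain

$$\int_{|a|<1}|z|^2\,d\sigma\le\gamma .\tag{A.1}$$

*The divergence.* Let $\operatorname{Cov}_a$ denote bilinear covariance under the density proportional to $k_ae^{-\gamma(1+x)}$. Then $\partial_h\overline{z(a)}=-\gamma\operatorname{Cov}_a(h,\bar b_a)$. Let $\tilde b_a$ be the step function of cell averages of $b_a$. Because $\int_0^1\mathbf 1\{s\le t\}b_a'(t)dt=b_a(1)-b_a(s)$, the step function $\int_0^1h_t\,b_a'(t)dt$ is a constant minus $\tilde b_a$. Hence

$$\operatorname{div}V=\gamma\operatorname{Re}\int_\Omega\operatorname{Cov}_a(\tilde b_a,\bar b_a)\,d\sigma .$$

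As $|b_a|=1$, we have $\operatorname{Cov}_a(b_a,\bar b_a)=1-|z(a)|^2$. Moreover $|b_a'|=2\pi k_a\le8\pi/(1-|a|^2)$. Replacing $\tilde b_a$ by $b_a$ therefore changes the covariance by at most $8\pi/\{K(1-|a|^2)\}$, and the integral of this bound over $\Omega$ is at most $8\pi$. Since $\sigma(\Omega)=L$, (A.1) gives

$$\operatorname{div}V\ge\gamma(L'-\gamma).\tag{A.2}$$

*The norm.* Put $e_k(a)=(1-|a|^2)a^{k-1}$ for $k\ge1$. These functions are orthogonal in $L^2(\sigma)$, with squared norms $1/\{k(k+1)\}$. Expanding $b_a$ in a geometric series gives

$$b_a'(t)=2\pi i\sum_{k\ge1}k\,\overline{e_k(a)}\,e^{2\pi ikt}.$$

Let $c_k=\int_\Omega\bar z\,\bar e_k\,d\sigma$. Parseval's identity, Bessel's inequality and (A.1) yield

$$\|V\|^2=2\pi^2\sum_{k\ge1}k^2|c_k|^2\le2\pi^2\gamma .\tag{A.3}$$

By (A.2) and (A.3), $\mathcal D(-\tau V)\ge2\tau\gamma(L'-\gamma)-2\pi^2\tau^2\gamma$ for $\tau>0$. Substitute $\gamma=L'/3$ and $\tau=L'/(3\pi^2)$. □

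### A.3. Proof of Theorem 3.1

*Lower bound.* For any field $G$ and admissible $u$, integration by parts gives

$$\int u^2\,\mathcal DG\,dx=\int\!\!\int_0^1\{4uG\,\partial_{h_t}u-u^2G^2\}\,dt\,dx\le\mathcal I(u).$$

Apply Proposition 4.1 with $K^r$ cells. By Lemma A.1,

$$r^3\Lambda(K)\ge\frac{2(rL-8\pi)^3}{27\pi^2}$$

for large $r$. Divide by $r^3$ and let $r\to\infty$.

*Upper bound.* The vectors $v_j(k)=\sqrt2\cos\{\pi j(k-\frac12)/K\}$, $1\le j<K$, form an orthonormal basis of $E_K\subset L^2[0,1]$. Fix $\epsilon\in(0,1)$ and put $\theta^2=(1-\epsilon)^3/(2L^2)$. Let $x=\theta\sum_jj^{-1/2}g_jv_j$, with independent standard normal $g_j$.

The function $t\mapsto\langle h_t,v_j\rangle=\int_0^tv_j$ interpolates linearly between the values

$$\frac{\sqrt2\sin(\pi jk/K)}{2K\sin(\pi j/2K)},\qquad k=0,\dots,K.$$

Its squared norm is at most $\{2K\sin(\pi j/2K)\}^{-2}\le(\pi j)^{-2}+K^{-2}$. The averaged Fisher information of $x$ is therefore

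$$\mathcal I_0=\sum_j\frac j{\theta^2}\int_0^1\langle h_t,v_j\rangle^2dt\le\frac{L+O(1)}{\pi^2\theta^2}.$$

Put $k'=\min(k,K+1-k)$. Then

$$\operatorname{Var}x_k=\theta^2\sum_{j<K}\frac{1+\cos\{2\pi j(k-\frac12)/K\}}j\le\theta^2y_k,\qquad y_k=2L-\log k'+C.$$

Here we bound the cosine by one for $j\le K/k'$ and sum the remaining cosine terms by parts. For large $K$ we have both $L^2/y_k\ge2L-y_k$ and $L^2/y_k\ge L/3$. Thus

$$\mathbb P(\min_kx_k<-1+\epsilon)\le\sum_ke^{-(1+\epsilon)L^2/y_k}\le C'K^{-\epsilon/3}\sum_k\frac1{k'}\longrightarrow0 .$$

Let $w$ be the piecewise linear function of $\min_kx_k$ that equals one above $-1+\epsilon$ and zero below $-1+\epsilon/2$. Since $|h_t|\le1$, we have $|\partial_{h_t}w|\le2/\epsilon$. Multiply the square root of the Gaussian density by $w$, normalize and mollify. This gives

$$\Lambda(K)^{1/2}\le\frac{\mathcal I_0^{1/2}+4/\epsilon}{(\mathbb Ew^2)^{1/2}} .$$

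Letting $K\to\infty$ yields $\kappa\le2/\{\pi^2(1-\epsilon)^3\}$, and $\epsilon$ is arbitrary. □

## APPENDIX B: THE GAUSSIAN APPROXIMATION

Let $\mathcal X_n$ consist of all treatment indicators and all untreated outcomes. Put $F_n^*(t)=F(Y_{(\lceil Nt\rceil)})$ for $t>0$, and $F_n^*(0)=0$.

**Lemma B.1.** *Let $P_n\in\mathcal P_n(m,M)$, and suppose that $p$ and $q$ converge and $\mu\to c^2$. There are sets of values of $\mathcal X_n$, with probabilities tending to one, such that along any sequence of values from these sets:*

*(i) $F_n^*(1)\to1$ and $\max_b|H(Y_{(b)})-b/N|\to0$;*

*(ii) the conditional law of $X_n-cF_n^*$ converges weakly, in the uniform norm, to that of $B(t)+t\zeta$, where $\operatorname{Var}\zeta=1-\lim q$.*

*Proof.* Put $\xi=(p-Z)/\sqrt{p(1-p)}$ and $\alpha=\sqrt{\mu/(nq)}$. By (2.1), $F$ has a density $f$ with respect to $H$, and

$$\mathbb E(\xi\mid D=0,Y)=\alpha f(Y),\qquad\mathbb E(\xi\mid D=1)=-\alpha q/(1-q).$$

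Since $\xi$ is bounded, $f\le C/\alpha$. Given $N$, the average $N^{-1}\sum_bf(Y_{(b)})\mathbf 1\{Y_{(b)}\le y\}$ has mean $F(y)$ and variance at most $C/(N\alpha)$. By monotonicity and a finite grid of quantiles of $F$, its uniform distance from $F$ tends to zero in probability. Together with the Glivenko–Cantelli theorem, this gives (i) in probability.

Also $N/(nq)\to1$ and $(n-N)/\{n(1-q)\}\to1$ in probability, the latter because $n(1-q)\ge np\phi\to\infty$. Choose the sets so that all these convergences hold along them.

Given $\mathcal X_n$, the $\xi$'s are independent and bounded. Each has variance $1+O(|\text{its mean}|)$, and the sum of all $n$ means is $o(\sqrt n)$. The invariance principle for triangular arrays shows that

$$N^{-1/2}\sum_{b\le\lceil Nt\rceil}\xi_{(b)}-cF_n^*(t)$$

converges to a Brownian motion $\beta(t)$. Jointly, $\sqrt N\,\bar\xi$ converges to $q\beta(1)+\sqrt{q(1-q)}\,\zeta'$, where $q$ now denotes its limit and $\zeta'$ is an independent standard normal variable. If this limit is one, the treated subjects contribute vanishing variance, so the formula still holds.

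Subtract $t\sqrt N\bar\xi$ and use $\bar Z-p\to0$. This gives (ii), with $B(t)=\beta(t)-t\beta(1)$ and $\zeta=(1-q)\beta(1)-\sqrt{q(1-q)}\,\zeta'$. □

## APPENDIX C: PROOFS OF THEOREMS 3.2(a) AND 3.3(a)

Constants $C$ in this appendix may depend on $\eta$.

### C.1. One block

The squared weights in (3.3) are borrowed from the IMS localization formula for Schrödinger operators (Simon, 1983).

**Lemma C.1.** *Let $X$ be the sum of a Brownian bridge $B$, a possibly random multiple of $t$, and a nondecreasing function $A$ with $A(0)=0$ and $A(1)\le s$. Let the process $R$ and the variable $S$ be jointly Gaussian and independent of $B$, with $\mathbb ER(t)=0$, $\mathbb ES=s$ and all variances at most $C_0$. Let $\mathcal G'$ be the part of (3.3) with $2\eta\le\log(a_\ell/s)\le6\eta$. Then, for $s\ge s_0(\eta,C_0)$,*

$$\mathbb E\{-2\langle B+R,\mathcal G'\rangle-(1+\eta)\|\mathcal G'\|^2\}\ge(1-16\eta)\,\kappa\,\frac{(\log s^2)^3}{s^2}.\tag{C.1}$$

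*Moreover $\mathcal G'=\mathcal G(X,S)$ when $|\log(S/s)|\le\eta$.*

*Proof.* The last claim follows from the support of $\omega$. At most five indices are retained, and all sums below run over them. Put $\theta=(1+2\eta)^{-1}$ and $g_\ell(x)=a_\ell^{-1}G_{K_\ell}(x/a_\ell)$. By (3.1) and (3.2),

$$\mathcal Dg_\ell\ge\lambda:=(1-\eta/2)^3e^{-12\eta}\,\kappa\,(\log s^2)^3/s^2 .$$

The factor $\chi$ has compact support in the open simplex, so $w_\ell^2g_\ell$ is a bounded Lipschitz function of $(x_\ell,S)$. Also $\operatorname{Cov}(B(t),x_\ell)=h_t$. Gaussian integration by parts gives

$$\mathbb E\langle B+R,w_\ell^2g_\ell\rangle=\mathbb E\{w_\ell^2\operatorname{div}g_\ell+2w_\ell\langle d_\ell,g_\ell\rangle\},$$

where $d_\ell(t)=\partial_{h_t}w_\ell+\operatorname{Cov}(R(t),S)\,\partial_Sw_\ell$. The minimum of the coordinates is Lipschitz for the supremum norm, and $|h_t|\le1$. Hence $|d_\ell|\le C/s$.

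Since $\sum w_\ell^2\le1$, we have $\|\mathcal G'\|^2\le\theta^2\sum w_\ell^2\|g_\ell\|^2$. Using $1-(1+\eta)\theta=\eta\theta$, the left side of (C.1) is at least

$$\theta\sum_\ell\mathbb E\{w_\ell^2\lambda+\eta\theta w_\ell^2\|g_\ell\|^2-4w_\ell\|d_\ell\|\|g_\ell\|\}\ge\theta\lambda\sum_\ell\mathbb Ew_\ell^2-\frac C{s^2}.$$

Each coordinate of $x_\ell/a_\ell$ is normal, with mean at least $-e^{-2\eta}$ and variance at most $K_\ell/a_\ell^2=O(s^{-\eta})$. By a union bound, all the factors $\chi$ equal one with probability tending to one. Also $S/s\to1$. Thus $\sum\mathbb Ew_\ell^2\to1$, uniformly under the hypotheses. Finally, $\theta(1-\eta/2)^3e^{-12\eta}\ge1-15.5\eta$, which proves (C.1). □

### C.2. The Gaussian model

Let $T$ denote truncation to $[-1,2]$, and define the bounded functional

$$\Phi(X,F)=\Big\|T\Big(\frac X{X(1)}\Big)-F\Big\|^2-\min\Big\{1,\Big\|\frac{X+\mathcal C(X)}{X(1)}-F\Big\|^2\Big\}.$$

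**Lemma C.2.** *In model (2.2), put $f_j=J\{F(j/J)-F((j-1)/J)\}$. For $c\ge c_0(\eta)$, uniformly in $F$ and $q$,*

$$\mathbb E\Phi(X,F)\ge(1-17\eta)\,\kappa\,\frac{(\log c^2)^3}{c^4}\cdot\frac1J\sum_{j=1}^J(f_j+\eta)^{-2}.$$

*Proof.* Let $B_j$ be the standardized bridge of $B$ on block $j$. It is independent of $\zeta$ and of the values $B(i/J)$. By (2.3),

$$\sqrt J\,W\big((j-1+t)/J\big)=B_j(t)+R_j(t),$$

where $R_j$ and $S_j-\mathbb ES_j$ are linear in those variables. Lemma C.1 therefore applies to block $j$, with $s_j=c(f_j+\eta)/\sqrt J$.

Define $\mathcal C'$ like $\mathcal C$, using $\mathcal G'$ in each block, and put $Q=-2\langle W,\mathcal C'\rangle-(1+\eta)\|\mathcal C'\|^2$. Rescaling the blocks gives

$$\mathbb EQ\ge\frac{(1-16\eta)\kappa}{J^2}\sum_j\frac{(\log s_j^2)^3}{s_j^2}.\tag{C.2}$$

Put $r=c^2/X(1)^2-1$. Let $\mathcal E$ be the event that $\sup|W|\le X(1)$, $|r|\le\eta/2$, and $|\log(S_j/s_j)|\le\eta$ for all $j$. Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le Ce^{-c^2/C}$. On $\mathcal E$ the truncation $T$ is inactive, $\mathcal C=\mathcal C'$ and $|r|\le C|\zeta|/c$. Hence, on $\mathcal E$,

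$$c^2\Phi\ge(1+r)\{-2\langle W,\mathcal C'\rangle-\|\mathcal C'\|^2\}\ge Q-2r^2\|W\|^2/\eta .$$

Everywhere, $\Phi\ge-1$ and $Q\le\|W\|^2$. It follows that $c^2\,\mathbb E\Phi\ge\mathbb EQ-C/c^2$.

Now use (C.2) and $\log s_j^2=\log c^2+O(1)$. The remainder is absorbed because Jensen's inequality gives

$$J^{-1}\sum_j(f_j+\eta)^{-2}\ge(1+\eta)^{-2}.\tag{C.3}$$

This proves the lemma. □

### C.3. Completing the proofs

The target $F_n^*$ belongs to the closed convex set in Definition 3.1. Projection cannot increase the distance to it, and the resulting loss is at most one. Therefore

$$R_n(\breve F,P)-R_n(\hat F_\eta,P)\ge\mathbb E\Phi(X_n,F_n^*)-o(1).$$

Take any sequence $P_n\in\mathcal P_n(m,M)$. Pass to a subsequence as in Lemma B.1, and take any values of $\mathcal X_n$ from the sets in that lemma. By Helly's theorem, a further subsequence of $F_n^*$ converges at every point to a nondecreasing $F$ with $F(0)=0$ and $F(1)=1$.

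Locally, $\mathcal C(X)$ is a continuous function of finitely many values of $X$. So $\Phi$ is continuous under bounded pointwise convergence wherever $X(1)\ne0$. By Lemma B.1 and almost sure representation, the conditional expectations of $\Phi(X_n,F_n^*)$ converge to $\mathbb E\Phi(X,F)$. Since the sequences were arbitrary and $\Phi$ is bounded, the lower limit of the worst-case normalized gain is at least

$$(1-17\eta)\,\kappa\,\inf_F\frac1J\sum_j(f_j+\eta)^{-2}$$

whenever $m\ge c_0(\eta)^2$. The infimum is over the possible limits $F$. Theorem 3.2(a) now follows from (C.3).

In Theorem 3.3(a), Lemma B.1(i) shows that every such limit satisfies $\sup|F-F_0|\le\delta$. Thus $f_j$ is within $2J\delta$ of the average of $f_0$ over block $j$. Let $\delta\to0$ and then $\eta\to0$. The sums converge to $\int f_0^{-2}$. □

## APPENDIX D: PROOFS OF THEOREMS 3.2(b) AND 3.3(b) AND COROLLARY 3.4

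Theorem 3.2(b) follows from Theorem 3.3(b) with $f_0=1$. We prove the latter with $p$, $q<1$ and $H$ fixed and known.

### D.1. A submodel and a prior

Let $g$ be a positive step function on $[0,1]$. Put $c=\int g$ and $F_g(t)=c^{-1}\int_0^tg$. Start from the law under which $Z$, $D$ and $Y$ are independent, with parameters $p$, $q$ and $H$. With $\xi$ as in Appendix B, let $P_{n,g}$ have density

$$1+\frac\xi{\sqrt{nq}}\Big\{(1-D)\,g(H(Y))-D\,\frac{cq}{1-q}\Big\}\tag{D.1}$$

with respect to this law. For large $n$ this is a probability density, with the same $p$, $q$ and $H$.

Under $P_{n,g}$, both measures

$$\mathbb P(D=d,Y\in\cdot\mid Z=d)-\mathbb P(D=d,Y\in\cdot\mid Z=1-d),\qquad d=0,1,$$

are nonnegative, and they have equal mass. Assign these measures to the compliers, and the subtracted ones to the never-takers and always-takers. This realizes $P_{n,g}$ under Assumption 1. By (2.1), $F=F_g\circ H$ and $\mu=c^2$.

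Fix $\epsilon\in(0,1/3]$ and an integer $J$, and let $f_j$ be the average of $f_0$ over the $j$th of $J$ equal blocks. Choose $K_0$ with $\Lambda(K_0)<(\kappa+\epsilon)(\log K_0)^3$. Let $K$ be the smallest power of $K_0$ that is at least $m$. By Lemma A.1 there is an admissible $u$ on $\Delta_K$ with

$$\mathcal I(u)\le(\kappa+\epsilon)(\log m+\log K_0)^3.\tag{D.2}$$

Draw $x^1,\dots,x^J$ from $u^2$. Draw $\tau_1,\dots,\tau_J$ from a fixed smooth density with compact support in $(0,\epsilon)$ and finite Fisher information. All draws are independent. On block $j$, divided into $K$ cells, set

$$g=\sqrt m\,\{f_j(1+x^j)+\tau_j\}.$$

Call this prior $\Pi$. On its support, $m\le c^2\le(1+\epsilon)^2m\le2m$. At the block endpoints $F_g$ is within $\epsilon$ of $F_0$. By monotonicity, $P_{n,g}\in\mathcal P_n(m;F_0,\delta)$ when $\epsilon$ is small and $J$ is large.

Let $I(h)$ be the Fisher information of $\Pi$ for a shift of $g$ along $h$. Decomposing $h_t^{JK}$ as in Lemma A.1 gives

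$$\int_0^1I(h_t^{JK})\,dt=\frac1m\Big\{\frac{\mathcal I(u)}J\sum_jf_j^{-2}+O(1)\Big\},\qquad I(1)=O(1/m).\tag{D.3}$$

Here and below, constants may depend on the fixed choices above but not on $m$.

### D.2. The Bayes gain

The posterior mean minimizes average risk. With $\|\cdot\|_N$ the root mean square over untreated outcomes, Pythagoras' theorem gives

$$\mathcal B_n:=\sup_{\hat F}\int\{R_n(\breve F,P_{n,g})-R_n(\hat F,P_{n,g})\}\,d\Pi=\mathbb E\|\mathbb E(\breve F-F\mid\text{data})\|_N^2 .$$

For fixed $m$ the prior has compact, finite-dimensional support. A Taylor expansion of the logarithm of (D.1), uniform on this support, gives local asymptotic normality with information form

$$\int g^2+\frac{c^2q}{1-q}=\int(g-c)^2+\frac{c^2}{1-q}.$$

This is the information form of (2.2) with $F=F_g$. Posterior means are ratios of integrals of the likelihood, so under each $g$ they converge in law to their Gaussian counterparts. They are uniformly Lipschitz on the quantile scale, so their empirical and integrated losses are asymptotically equal. Thus the Bayes risks converge. The plug-in risks converge by Lemma B.1. Consequently

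$$\mathcal B_n\to\mathcal B:=\mathbb E\|\mathbb E\{T(X/X(1))-F_g\mid X\}\|^2 .$$

We bound $\mathcal B$ by Fisher information, following the idea of Brown (1971). Let $s_h$ be the Gaussian model's score in direction $h$, and let $A(g)$ be continuously differentiable. Integration by parts in $g$ gives

$$\mathbb E(As_h\mid X)=-\mathbb E(A\,\partial_h\log\Pi+\partial_hA\mid X),$$

where $\Pi$ also denotes the prior density. Therefore

$$\big[\mathbb E\{\mathbb E(As_h\mid X)\}^2\big]^{1/2}\le\sup|A|\,I(h)^{1/2}+\sup|\partial_hA| .\tag{D.4}$$

Let $\tilde B$ be the linear interpolation of $B$ on the $JK$ cells. By (2.3),

$$T(X/X(1))-F_g=\frac{\tilde B}c-\frac{(F_g-t)\zeta}c+\text{remainder}.\tag{D.5}$$

The remainder has root mean squared norm $O(1/m)$. Indeed, $\mathbb E\|B-\tilde B\|^2=1/(6JK)\le1/m$. The error from replacing $X(1)$ by $c$ is at most $C|\zeta|\|W\|/c^2$, and $T$ is inactive, outside an event of exponentially small probability.

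The variable $\tilde B(t)$ is the score in direction $h_t^{JK}$, along which $c$ is constant. Apply (D.4) to it with $A=1/c$.

The variable $\zeta/(1-q)$ is the score in direction $1$. Apply (D.4) to it with $A=(1-q)(F_g(t)-t)/c$. Here $|A|\le m^{-1/2}$ and $\partial_1A=-2A/c$, so this term contributes $O(1/m)$.

Combining these bounds with (D.3) and (D.5) yields

$$\mathcal B^{1/2}\le\frac1m\Big[\Big\{\frac{\mathcal I(u)}J\sum_jf_j^{-2}\Big\}^{1/2}+O(1)\Big].\tag{D.6}$$

For every estimator, the smallest risk reduction on the support of $\Pi$ is at most $\mathcal B_n$. On that support, $\mu^2/(\log\mu)^3\le(1+\epsilon)^4m^2/(\log m)^3$. By (D.2) and (D.6), the left side of Theorem 3.3(b) is at most

$$(1+\epsilon)^4(\kappa+\epsilon)\,J^{-1}\sum_jf_j^{-2}.$$

Let $J\to\infty$ and $\epsilon\to0$. □

### D.3. Proof of Corollary 3.4

Take $p=q=1/2$, $J=1$ and $\epsilon=1/3$, and halve the perturbation, so that $g=\sqrt m(1+x^1/2+\tau_1)$. Then $F_g'\ge1/4$. The preceding argument gives $\mathcal B\le C(\log m)^3/m^2$. By the Cauchy–Schwarz inequality, the average risk reduction of any estimator is at most

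$$2\,\mathcal B_n^{1/2}\big(\mathbb E\|\hat F-\breve F\|_N^2\big)^{1/2}.$$

It therefore suffices to prove

$$\limsup_{n\to\infty}\mathbb E\|\hat F-\breve F\|_N^2\le C(\log m)^2/m^2.\tag{D.7}$$

Let $d$ be the largest decrease of the untruncated plug-in function over any interval. By Lemma B.1 it converges in law to the corresponding quantity for $X/X(1)$. The Brownian modulus of continuity gives

$$|B(t+v)-B(t)|\le\Xi\sqrt{v\log(e/v)},$$

where $\Xi$ has all moments. When $|\zeta|\le c/8$, the function $cF_g+t\zeta$ has slope at least $c/8$. Splitting at $v=c^{-2}$, the largest decrease of $X$ is then at most

$$\sup_{0<v\le1}\{\Xi\sqrt{v\log(e/v)}-cv/8\}\le C(1+\Xi^2)\frac{\log c}c .$$

Hence $\limsup_n\mathbb E\min(1,d^2)\le C(\log m)^2/m^2$. By symmetry, the same bound holds for the largest decrease $d'$ of the treated plug-in function, whose target in (D.1) is $H$.

The plug-in function lies between its running maximum and that maximum minus $d$. Isotonic regression and rearrangement preserve order and fix nondecreasing sequences. So, after clipping, they move it by at most $2d$. All the estimators are bounded, and (D.7) follows for these two.

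For MBL, work on the event that the plug-in class proportions are positive and $d+d'<1$. Its complement has limiting probability $O((\log m)^2/m^2)$. Let $F_{zv}$ be the outcome distribution given $Z=z$ and $D=v$, and let $\breve\phi$ be the plug-in complier proportion. As in equation (B.24) of LBQS, the deficit of the normalized binomial log likelihood from its unrestricted maximum is a weighted sum of Bernoulli Kullback–Leibler divergences. These compare the fitted and empirical values of the four $F_{zv}$ at the retained outcomes, and of the class proportions. The cell weights converge to positive limits.

Consider the feasible fit that keeps the plug-in proportions and noncomplier distributions, and replaces each complier function by its clipped running maximum. It changes each $F_{zv}$ by at most $C\breve\phi(d+d')$. At the retained outcomes, the empirical $F_{zv}$ stay away from zero and one with probability tending to one. The deficit of this fit is therefore at most $C\breve\phi^2(d+d')^2$.

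The MBL deficit is no larger. By Pinsker's inequality, the MBL proportions, and its four $F_{zv}$ in root mean square over the retained outcomes, differ from their empirical values by at most $C\breve\phi(d+d')$. With $\phi_{nt}$ the never-taker proportion, both the MBL and plug-in fits satisfy

$$\phi F=(\phi+\phi_{nt})F_{00}-\phi_{nt}F_{10}.$$

Since $\breve\phi|\hat F-\breve F|\le|\hat\phi\hat F-\breve\phi\breve F|+|\hat\phi-\breve\phi|$, we obtain $\|\hat F-\breve F\|_N\le C(d+d')$. This proves (D.7) for MBL. □
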